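# The Cube-Root Path: Last-Iterate Convergence for Uncoupled Learning in General Classes of Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two players repeatedly play an unknown zero-sum game from a known class. We ask how fast the policies they actually play can approach an equilibrium. The class is arbitrary, and so is the feedback that accompanies the loss. We assume only that each player can obtain $\sqrt t$ regret against a fixed opponent. As is usual with function approximation, rates may depend only polylogarithmically on the numbers of games and actions. We show that the optimal exponent is $1/2$ when the players see each other's actions and signals, and exactly $1/3$ when they are uncoupled. The lower bound holds for all uncoupled algorithms, including those that share a seed and pass messages through their play. The matching algorithm finds a communication channel inside the unknown game while staying close to equilibrium. In particular, the rate $t^{-1/4}$ is not a barrier for uncoupled learning in any such class.

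## 1 Introduction

When two no-regret algorithms face each other in a zero-sum game, their average policies approach an equilibrium, typically at rate $t^{-1/2}$. *Last-iterate convergence* requires the policies in use at each round to approach it too. This matters most in games too large to tabulate, yet the theory under bandit feedback has mostly been developed one small model at a time.

Fiegel et al. (2025) argued that the last iterate is intrinsically slower for *uncoupled* players, who do not see each other's actions. They proved a lower bound of $t^{-1/4}$ for $2\times2$ games, and later algorithms attain this rate (Fiegel et al., 2026). In their lower bound, however, the max-player's sampled action is hidden from both players, including the max-player itself. An uncoupled player remembers what it played. It may also, as they point out, encode messages in its policies.

Their theorem therefore leaves open whether uncoupled players must pay for the last iterate. A positive answer needs a lower bound that accounts for all messages sent through play. A negative answer should explain which games allow the rate $t^{-1/2}$. This leads to our question: *if each player can minimize its regret in a class of games, what last-iterate rate can the two players guarantee?*

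## 2 Contributions

Call a class *learnable* if each player has $\tilde O(\sqrt{Dt})$ regret against every fixed opponent. Let $d$ be the logarithm of the numbers of games and actions. Our upper bounds are polynomial in $D$ and $d$.

- We construct learnable classes on which every uncoupled algorithm has a gap of $\tilde\Omega(t^{-1/3})$, although uncoupled no-regret learners reach $\tilde O(t^{-1/2})$ on average (Theorem 5.1). The proof rests on a communication-complexity inequality.
- With observed actions, every learnable class admits the last-iterate rate $\tilde O(t^{-1/2})$ (Theorem 6.5). The loss in the first result is therefore caused by uncoupling.
- Every learnable class admits an uncoupled algorithm with rate $t^{-1/3+o(1)}$, without shared randomness (Theorem 7.4). The exponent $1/3$ is thus exact.

These are statistical results: our algorithms enumerate the class and compute fixed points. The lower bound concerns large games, and we do not claim that $1/3$ is optimal for a matrix of fixed size. Table 1 compares the rates.

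| Result | Games | Opponent's action | Rate |
|---|---|---|---|
| Cai et al. (2023; 2025) | matrix | hidden | $\tilde O(t^{-1/8})$; $\tilde O(t^{-1/5})$ |
| Fiegel et al. (2026) | matrix, extensive-form | hidden | $\tilde O(t^{-1/4})$ |
| Hait et al. (2026); Zhang (2026a) | matrix | observed | $\tilde O(t^{-1/2})$ |
| **Theorem 6.5** | every learnable class | observed | $\tilde O(t^{-1/2})$ |
| **Theorem 7.4** | every learnable class | hidden | $t^{-1/3+o(1)}$ |
| **Theorem 5.1** | some learnable classes | hidden | $\tilde\Omega(t^{-1/3})$ |

*Table 1. Rates for the exploitability gap, required to hold at all rounds with high probability.*

## 3 Related works

**Last iterates under bandit feedback.** Besides the results in Table 1, the rate $t^{-1/4}$ is known for bilinear games on convex sets (Maiti et al., 2026) and for Markov games with bounded hitting times (Zhang, 2026b). Liu et al. (2024) study the single-player problem in specific models. Like Zhang (2026a), we keep play safe by mixing with the output of the previous stage. Saha and Krishnamurthy (2022) and Hait et al. (2026) discuss a $3\times3$ game in which a decisive entry lies behind exploitable actions. Our hard class builds on this phenomenon.

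**General model classes.** Lemma 6.1 is a change-of-measure argument of the kind used for the decision-estimation coefficient (Foster et al., 2021; 2023a). Foster et al. (2023b) give conditions that reduce multi-agent learning to single-agent learning. They consider the final output of a centralized learner, and leave the cost of decentralization open. We also use the halving principle (Littlestone, 1988) and medians in metric spaces (Hsu and Sabato, 2016).

**Communication.** Sending messages through play is a known device in games (Daskalakis et al., 2011) and in multi-player bandits (Boursier and Perchet, 2019). Here the channel is unknown, and using it may make the sender exploitable. Our lower bound is related to set disjointness under product distributions (Babai et al., 1986). Its reduction to one coordinate follows Hadar et al. (2019).

## 4 Setting

**Games with signals.** The min-player and the max-player have finite action sets of sizes $A$ and $B$. A game $M$ assigns to each pair $(a,b)$ a law $P_M(a,b)$ for two signals, one per player, with values in a finite set. Each signal contains a loss in $[0,1]$ with mean $L_M(a,b)$. The players know a finite class $\mathcal M$ containing the true game $M^\star$. We set $d=\log(3|\mathcal M|AB)$, and $C$ denotes a universal constant that may change between occurrences.

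For a profile $w=(\mu,\nu)$ of mixed policies, the exploitability gap is
$$EG_M(w)=\max_bL_M(\mu,b)-\min_aL_M(a,\nu).$$
We drop the subscript for $M^\star$. If $v$ is the value of the game, then $EG(w)=e(\mu)+e(\nu)$, where $e(\mu)=\max_bL(\mu,b)-v$ and $e(\nu)=v-\min_aL(a,\nu)$. Both terms are convex and lie in $[0,1]$.

**Uncoupled and observed play.** At round $t$ the players choose $\mu^t$ and $\nu^t$, and actions are drawn from them independently. The players are *uncoupled* if each policy depends only on that player's own past actions and signals, and possibly on a common seed. They may agree on a protocol beforehand. With *observed actions*, both players see both actions and both signals. In either case we seek a bound on $EG(\mu^t,\nu^t)$ that holds for all $t$ with probability $1-\delta$.

**Learnable classes.** An *environment* $E$ of the min-player maps each of its actions to a law for its signal. Let $L_E$ be the mean loss, $\mathrm{opt}(E)=\min_aL_E(a)$, and $\mathrm{Reg}_E(\mu)=L_E(\mu)-\mathrm{opt}(E)$. Facing a fixed policy $\nu$ in game $M$ gives an environment $E_{M,\nu}$, which is *realizable* if $M\in\mathcal M$. The same definitions apply to the max-player, with each loss $\ell$ replaced by $1-\ell$.

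For $D\ge1$, the class is **$D$-learnable** if, for every $n$, each player has an algorithm whose expected regret over $n$ rounds is at most $\sqrt{Dn}\log(3n)$ in every realizable environment.

Matrix games are learnable by EXP3. Games with $K$ moves and public or private contexts, whose "actions" are policies, are learnable by EXP4 with $D=O(K\log(AB))$ (Auer et al., 2002). Extensive-form games with perfect recall and trajectory feedback are learnable with $D$ polynomial in the size of the tree (Kozuno et al., 2021).

**Distances.** We write $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$, which bounds the total variation. For a policy $q$ and a profile $w=(\mu,\nu)$, define the pseudometrics
$$H_q(E,E')^2=\mathbb E_{a\sim q}H(E(a),E'(a))^2,\qquad H_w(M,M')^2=\mathbb E_{a\sim\mu,\,b\sim\nu}H(P_M(a,b),P_{M'}(a,b))^2 .$$

## 5 Lower bound

Let $T$ be a power of $4$, and set $k=1+\log_4T$, $N=T^2$ and $\epsilon=T^{-1/3}$. Both players have the action set $\{0\}\cup([k]\times[N])$. A game of the class $\mathcal M_T$ is indexed by secrets $(i_1,\dots,i_k)\in[N]^k$. The action $r_l=(l,i_l)$ is the $l$-th *rung* and has rank $l$. All other actions have rank $0$.

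Suppose that the min-player's action has rank $l$ and the max-player's has rank $l'$. Let $X=\mathbf 1_{l\ge1}$ and $Y=\mathbf 1_{l'\ge1}$. Both players see the same Bernoulli loss, with mean
$$\tfrac12+\tfrac\epsilon8(Y-X)+\tfrac18XY\operatorname{sign}(l'-l).$$
They also see the same *hints* $z\in\{\pm1\}^{[k]\times[N]}$, which are independent of each other and of the loss. The hints are unbiased, except that
$$\mathbb E\,z(r_1)=\tfrac18(\epsilon+X+Y),\qquad \mathbb E\,z(r_{m+1})=\tfrac12\quad\text{if }m=\min(l,l')\in[1,k-1].$$

The higher rank wins, and a player discovers the next rung by using its current rung against an opponent who is at least as strong. Regret is easy to control, since a hint is biased whenever regret is incurred.

Intermediate rungs lose heavily to the top rung, so a policy with gap $f$ gives them probability $O(f)$. The two players then try a rung simultaneously about once every $f^{-2}$ rounds. With observed actions, a few such collisions reveal the next rung.

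An uncoupled player does not know which of its attempts were collisions. It sees a bias of order $f$ on a fraction $f$ of the rounds, and needs $f^{-3}$ rounds to detect it. The players could instead locate a collision by communicating. This is a set-intersection problem that costs about $1/f$ bits, while near-equilibrium play carries about $f^2$ bits per round. Both routes take $f^{-3}$ rounds.

**Theorem 5.1.** *The class $\mathcal M_T$ has $d=O(\log^2T)$. It is $D$-learnable with $D=O(\log^3T)$, and the regret bound holds even against adaptive opponents. For $T$ large enough and any uncoupled players, there is a game in $\mathcal M_T$ in which, with probability at least $1/2$,*
$$EG(\mu^t,\nu^t)>\frac{t^{-1/3}}{\log^2T}\quad\text{for some }t\in[\sqrt T,T].$$

Hence no rate $\mathrm{poly}(D,d)\,t^{-\beta}$ with $\beta>1/3$ is attainable. The next lemma controls what communication can achieve. Both results are proven in Appendix A.

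**Lemma 5.2.** *Let $(U_t,V_t,Z_t)_{t\le n}$ be i.i.d. triples with finitely many values. Under $Q$, the three components are independent and $U_t,V_t$ are Bernoulli$(f)$. Under $P$, each triple has density $\rho(Z_t)^{U_tV_t}$ relative to $Q$, where $\rho\in[1/4,4]$ and $\mathbb E_Q\rho(Z_t)=1$. Under both laws, let $\Pi$ be drawn from the same kernel of product form $\kappa_1(\Pi,Z,U)\kappa_2(\Pi,Z,V)$. Then*
$$\mathrm{KL}(P_{U,Z,\Pi},Q_{U,Z,\Pi})\le Cf\left(nf^2+I_P(U,V;Z,\Pi)\right).$$

*Remark 5.3.* The hints can be folded into the loss. Replace $\ell$ by $\frac14+\frac\ell2\pm c(z)$, where the sign is fair and $c$ is an injection into $(0,\frac14)$. This only halves the gaps. The bound therefore also holds when a player sees nothing but a loss in $[0,1]$, as in Fiegel et al. (2025).

## 6 From regret to the last iterate with observed actions

Both of our algorithms work in stages. A stage starts from an *anchor* $w^\circ=(\mu^\circ,\nu^\circ)$ with gap at most $\epsilon$, stays close to equilibrium, and returns a better anchor. It maintains a set $\Theta\ni M^\star$ of plausible games. Each experiment either removes a quarter of $\Theta$ or certifies that the next experiment is safe. The results of this section are proven in Appendix B.

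**Exploration.** Learnability enters only through the following lemma. Set $\Lambda(s)=C\sqrt D\log(3D/s)$ with $C$ large enough.

**Lemma 6.1.** *For any environment $\bar E$, realizable or not, and any $s\in(0,1]$, there is a policy $q_s$ with $\mathrm{Reg}_{\bar E}(q_s)\le s$ and the following property. Every realizable $E$ with $\mathrm{opt}(E)\le\mathrm{opt}(\bar E)-s$ satisfies $H_{q_s}(E,\bar E)\ge s/\Lambda(s)$.*

**Medians.** We apply this lemma to a reference that represents the majority of $\Theta$. Call a subset $S\subseteq\Theta$ *large* if $|S|\ge\frac34|\Theta|$.

**Lemma 6.2.** *Every finite family of laws $(P_h)_{h\in\Theta}$ has a member $\bar P$, its median, such that for all $h\in\Theta$ and all large $S$,*
$$H(P_h,\bar P)^2\le\frac{12}{|S|}\sum_{h'\in S}H(P_h,P_{h'})^2.$$

**Midpoints.** The zero-sum structure turns two good responses into a good profile.

**Lemma 6.3.** *Let $(\mu,\nu)$ be the midpoint of a profile $u$ and a profile $(\mu',\nu')$. In any game $M$,*
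$$EG_M(\mu,\nu)\le\tfrac12EG_M(u)+\mathrm{Reg}_{E_{M,\nu}}(\mu')+\mathrm{Reg}_{E_{M,\mu}}(\nu').$$

**A chain of profiles.** Let $\epsilon$ be a power of $1/2$. Set $\gamma_j=2^{-j}$, define $J$ by $\gamma_J=\epsilon/16$, and let $\Gamma=2(J+1)\Lambda(\gamma_J)^2$.

**Lemma 6.4.** *For any game $\bar M$ there are profiles $w_0,\dots,w_J$ such that, for all $M\in\mathcal M$,*
$$EG_M(w_j)\le5\gamma_j+\frac{4\Gamma}{\gamma_j}H_{w_j}(M,\bar M)^2,\qquad H_{w_{j+1}}(M,\bar M)\le2H_{w_j}(M,\bar M).$$

Testing $w_j$ to precision of order $\gamma_j$ thus certifies $w_{j+1}$. The players can afford weight $\epsilon/\gamma_j$ on $w_j$, which yields samples from $w_j$ at rate $(\epsilon/\gamma_j)^2$. Every test therefore takes about $\epsilon^{-2}$ rounds.

> **Algorithm 1 (one stage, observed actions).** Input: $w^\circ$, $\epsilon$ and a confidence level $\delta'$. Set $\Theta\leftarrow\mathcal M$.
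>
> 1. Let $P_{\bar M}(a,b)$ be the median of $(P_M(a,b))_{M\in\Theta}$, for each $(a,b)$. Take the chain of Lemma 6.4 for $\bar M$.
> 2. For $j=0,\dots,J$:
>    - Play $w^\circ+\frac{\gamma_J}{\gamma_j}(w_j-w^\circ)$ for $\lceil8000\,\Gamma(d+\log(1/\delta'))/\gamma_J^2\rceil$ rounds.
>    - Let $\hat M\in\Theta$ maximize the likelihood of these rounds. Set $S=\{M\in\Theta:H_{w_j}(M,\hat M)^2\le\gamma_j^2/(4000\Gamma)\}$.
>    - If $S$ is not large, set $\Theta\leftarrow S$ and return to step 1.
> 3. Output $w_J$.

**Theorem 6.5.** *Let $\mathcal M$ be $D$-learnable. Run Algorithm 1 with $\epsilon=1,\frac12,\frac14,\dots$ and the confidence levels of Appendix B. With probability at least $1-\delta$, for all $t$,*
$$EG(\mu^t,\nu^t)\le C\sqrt{\frac{Dd\,(d+\log(1/\delta))}{t}}\,\log^3(3Dt).$$

The exponent $1/2$ is already optimal for two-armed bandits.

## 7 Uncoupled learning at the cube-root rate

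Uncoupled players face two further obstacles. Each sees only its own environment, so a median game no longer summarizes their evidence. They must also agree on $\Theta$, although no channel is available in advance. The results of this section are proven in Appendix C.

Fix a stage with anchor $w^\circ$ and accuracy $\epsilon$. In this section,
$$\eta=\epsilon/200,\qquad J=\lceil\sqrt{\log(1/\eta)}\rceil,\qquad R=\eta^{-1/J},\qquad\sigma_j=R^{-j},$$
so that $\sigma_0=1$ and $\sigma_J=\eta$. For a policy $x$ of either player, $x^\circ$ denotes that player's anchor policy, and $\bar x=(x^\circ+x)/2$.

**Certifiable responses.** For a finite family $(E_h)_{h\in\Theta}$ of realizable environments, define
$$\mathrm{rad}_q(h)^2=\min_{S\text{ large}}\frac1{|S|}\sum_{h'\in S}H_q(E_h,E_{h'})^2 .$$
Let $K=C\Lambda(\eta)\sqrt{\log(1/\eta)}$ with $C$ large enough. A pair of policies $(p,q)$ is a *response* for the family if
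$$\mathrm{Reg}_{E_h}(p)\le\eta+K\,\mathrm{rad}_q(h)\quad\text{for all }h\in\Theta.\tag{1}$$

**Lemma 7.1.** *Every such family has a response in which $p$ is a pure action. Moreover, for every nonempty $\Theta\subseteq\mathcal M$ there are $\mu',q_1,\nu',q_2$ such that $(\mu',q_1)$ is a response for $(E_{M,\bar\nu'})_{M\in\Theta}$ and $(\nu',q_2)$ is a response for $(E_{M,\bar\mu'})_{M\in\Theta}$.*

**Tests.** A player's *menu* consists of its pure actions, its anchor policy, and its current candidate $\mu'$ or $\nu'$. Both menus are known to both players. A *test at level $j$* lasts $2m$ rounds, where $m=\lceil128K^2(d+\log(1/\delta'))/\eta^3\rceil$.

- One player *shows* a policy $x$ from its menu. It alternates between $x^\circ$ and $x^\circ+\frac\eta{\sigma_j}(\bar x-x^\circ)$.
- The other *listens* with a policy $q$ of its choice. It plays $(1-\eta)y^\circ+\eta q$, where $y^\circ$ is its anchor policy.

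The listener need not know $x$. Its hypotheses are pairs $h=(M,x)$, with environments $E_h=E_{M,\bar x}$, and there are at most $e^d$ of them. Within a set $\Theta$ containing the true hypothesis $h^\star$, it computes the maximum-likelihood estimate $\hat h$ and the *survivors*
$$S=\{h\in\Theta:H_q(E_h,E_{\hat h})\le\sigma_j/(2K)\}.$$
The test *succeeds* if $h^\star\in S$.

**Lemma 7.2.** *Given the past, each test succeeds with probability at least $1-\delta'$. When tests succeed, the following hold.*

*(a) One test gives the listener the mean loss of $q$ against $\bar x$ to within $\sigma_j$.*

*(b) If $(p,q)$ is a response for $\Theta$ and $S$ is large, then $\mathrm{Reg}_{E_{h^\star}}(p)\le2\sigma_j$.*

*(c) A sequence of $\lceil4d\rceil+1$ tests, called a search, gives the listener a pure action with regret at most $2\sigma_j$ against $\bar x$.*

We call a test *safe* if $j=0$ or $e(\bar x)\le\epsilon+48\sigma_{j-1}$. By convexity, every profile played in a safe test has gap at most $(\epsilon+48R\eta)+(\epsilon+\eta)\le3R\epsilon$.

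**Calls.** Let $G(x,y)$ be the mean loss of a sender using $x$ against a receiver using $y$. Define the *contrast*
$$c_x(y)=G(\bar x,y)-G(x^\circ,y).$$
The receiver can estimate it to within $2\sigma_j$ by two tests, in which the sender shows $x$ and then $x^\circ$. The sender can estimate $c_x(y^\circ)$ equally well, by listening with $\bar x$ and $x^\circ$ while the receiver shows $y^\circ$.

To make a small contrast audible, the sender must show $x$ at a high level. This may be unsafe, in a way that only the receiver can detect. A receiver who detects the danger, however, has found an action with a large effect against $\bar x$. It can use that action to call back at a lower level.

> **Algorithm 2 ($\mathrm{Call}_k$).** The sender privately holds $x$ from its menu. The receiver privately holds any policy $y$. For $j=0,\dots,k$, using tests at level $j$:
>
> 1. The sender shows $x$, and the receiver runs a search, obtaining an action $b$.
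> 2. The receiver estimates $c_x(y)$, $c_x(y^\circ)$ and $c_x(b)$. If an estimate exceeds $2\sigma_j$ in absolute value, it has *heard* the call from then on.
> 3. If $j<k$, the sender estimates $c_x(y^\circ)$. The players then run $\mathrm{Call}_j$ with their roles exchanged. The original receiver holds $b$ if it has heard, and $y^\circ$ otherwise. The original sender holds $\bar x$.
> 4. If $j<k$, and the sender's estimate exceeds $6\sigma_j$ or it hears the reverse call, it *withdraws* by setting $x\leftarrow x^\circ$.

**Lemma 7.3.** *$\mathrm{Call}_k$ follows a fixed schedule of $O(2^kd)$ tests. If they all succeed, then (i) they are all safe, (ii) the receiver does not hear when $x=x^\circ$, and (iii) it hears when the initial $x$ satisfies $|c_x(y)|>4\sigma_k$.*

**Objections.** Some games offer no channel at all. The players need one only when a candidate is exploitable, and in that case the profitable deviation supplies it.

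> **Algorithm 3 (one stage, uncoupled).** Input: $w^\circ$, $\epsilon$ and $\delta'$. Set $\Theta\leftarrow\mathcal M$.
>
> 1. Both players compute $\mu',q_1,\nu',q_2$ from Lemma 7.1, using an agreed selection rule.
> 2. For $j=0,\dots,J$, do the following, and then repeat it with the roles exchanged.
>    - The max-player shows $\nu'$ at level $j$. The min-player listens with $q_1$, using the hypotheses $\Theta\times\{\nu'\}$. It obtains an estimate $\hat M$ and survivors $S\subseteq\Theta$.
>    - It runs a search, obtaining $a$, and estimates $L(\mu',\bar\nu')-L(a,\bar\nu')$ to within $2\sigma_j$. It *objects* if the estimate exceeds $20\sigma_j$.
>    - It sends one bit saying whether it objects. Each bit uses two runs of $\mathrm{Call}_J$, in which the max-player holds $\bar\nu'$. For a 1, the min-player holds $\mu'$ and then $a$. For a 0, it holds $\mu^\circ$ twice. The max-player decodes 1 if it hears either call.
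>    - After an objection, it sends the index of $\hat M$ bit by bit. Both players set $\Theta\leftarrow S$ and return to step 1.
> 3. Output $(\bar\mu',\bar\nu')$.

**Theorem 7.4.** *Let $\mathcal M$ be $D$-learnable. Run Algorithm 3 with $\epsilon=1,\frac34,(\frac34)^2,\dots$ and the confidence levels of Appendix C. The players are uncoupled and use no common seed. With probability at least $1-\delta$, for all $t$,*
$$EG(\mu^t,\nu^t)\le\left(\frac{D\log^2(3D)\,d^3(d+\log(1/\delta))}{t}\right)^{1/3}e^{C\sqrt{\log(3t)}}.$$

*Remark 7.5 (infinite classes).* Suppose that $\mathcal M$ has $\zeta$-nets of size $(3/\zeta)^p$ in total variation, uniformly over action pairs. Each stage may use its own net. Take $\zeta$ below $\epsilon/1000$, and below the stage's failure probability divided by its length. The stage can then be coupled with its run on the nearest game of the net. Gaps in the two games differ by at most $2\zeta$, which the slack in the proofs absorbs.

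Both upper bounds thus hold with $d=\tilde O(p)+\log(AB)$. For matrix games, each player can round its losses to Bernoulli variables, so that $p=AB$. The resulting rate $\mathrm{poly}(A,B)\,t^{-1/3+o(1)}$ shows that the $t^{-1/4}$ barrier does not extend to players who remember their own actions.

## 8 Conclusion

We determined the optimal last-iterate exponent over classes of zero-sum games in which each player can obtain square-root regret. It is $1/2$ with observed actions and $1/3$ for uncoupled players. The separation that Fiegel et al. (2025) had in view is therefore real in large games, and it survives any signalling through play. Three directions remain.

**Computation:** For which classes can these rates be attained in polynomial time?

**Moments:** Our guarantees hold at all rounds with high probability. What are the optimal exponents for convergence in $L^p$?

**No model class:** Which exponents remain attainable if the rate may depend on $D$ alone?

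## Impact statement

This work is theoretical. It shows that agents with no explicit channel may still communicate through near-optimal play, which is relevant when their independence is being audited.

## A Lower bound

### Proof of Lemma 5.2

Expectations and mutual informations are taken under $P$. Under this law, all the variables $U_t,V_t$ are still independent Bernoulli$(f)$. Let $O=(Z,\Pi)$ and $W_t=(O,U_{<t},V_{>t})$.

**Reduction to one coordinate.** Under $Q$, the vectors $U$ and $V$ are independent given $O$. The chain rule gives
$$\sum_t\mathbb E[U_tV_t\log\rho(Z_t)]=\mathrm{KL}(P_{U,V,O},Q_{U,V,O})\ge\mathrm{KL}(P_{U,O},Q_{U,O})+I(U;V\mid O).$$
Also $I(U;V\mid O)=\sum_tI(U_t;V\mid O,U_{<t})\ge\sum_tI(U_t;V_t\mid W_t)$. It therefore suffices to bound the sum of the terms
$$\Phi_t=\mathbb E[U_tV_t\log\rho(Z_t)]-I(U_t;V_t\mid W_t).$$

**Conditional law.** Fix $W_t$ and write $\rho=\rho(Z_t)$. For every index other than $t$, one of the two bits is fixed. Hence every factor of the joint law, except $\rho^{U_tV_t}$, depends on $U$ alone or on $V$ alone.

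So for some $\alpha,\beta\in[0,1]$, the conditional law of $(U_t,V_t)$ has density $\rho^{uv}/s$ relative to Bernoulli$(\alpha)\otimes$Bernoulli$(\beta)$, where $s=1+(\rho-1)\alpha\beta\in[1/4,4]$. Its marginals have means
$$\bar\alpha=\frac{\alpha(1+(\rho-1)\beta)}s,\qquad\bar\beta=\frac{\beta(1+(\rho-1)\alpha)}s .$$
Set $m=\alpha\beta/s$ and $\Psi=\bar\alpha\bar\beta(\bar\alpha+\bar\beta)$. These formulas give
$$\alpha\le16\bar\alpha,\qquad\beta\le16\bar\beta,\qquad m\ge\bar\alpha\bar\beta/64,\qquad|m-\bar\alpha\bar\beta|\le C\Psi.\tag{2}$$
Since $\rho m=P(U_tV_t=1\mid W_t)$, we have $\mathbb E[\rho m]=f^2$ and $\mathbb E\,m=\mathbb E[U_tV_t/\rho]=f^2$. Moreover, $\mathbb E\bar\alpha=\mathbb E\bar\beta=f$.

Let $\mathrm{kl}$ denote the divergence between Bernoulli laws. Decomposing the divergence of the conditional law from Bernoulli$(\alpha)\otimes$Bernoulli$(\beta)$ yields
$$\Phi_t=\mathbb E\left[\log s+\mathrm{kl}(\bar\alpha,\alpha)+\mathrm{kl}(\bar\beta,\beta)\right].$$
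As $\bar\alpha-\alpha=(\rho-1)\alpha(1-\alpha)\beta/s$, the $\chi^2$ bound gives $\mathrm{kl}(\bar\alpha,\alpha)\le C\alpha\beta^2$, and symmetrically for $\beta$. Also $\log s\le s-1=(\rho-1)m+(\rho-1)^2\alpha\beta m$, where the first term has mean zero. Therefore $\Phi_t\le C\,\mathbb E\Psi$.

**A pointwise inequality.** Let $\Xi=m-f\bar\alpha-f\bar\beta+f^2$, which has mean zero, and let $h=(\sqrt{\bar\alpha}-\sqrt f)^2+(\sqrt{\bar\beta}-\sqrt f)^2\le2$. We claim that
$$\Psi\le256\,\Xi+Cf(f^2+h).\tag{3}$$
If $\bar\alpha,\bar\beta\ge256f$, then (2) gives $\Xi\ge\bar\alpha\bar\beta/128\ge\Psi/256$.

Otherwise, assume by symmetry that $\bar\alpha<256f$. Since $\bar\beta\le2f+2h$, we get $\Psi\le Cf(f^2+h)$. Furthermore,
$$|\bar\alpha-f|\le\min(17\sqrt{fh},\,256f),\qquad|\bar\beta-f|\le2\sqrt{fh}+h,$$
so the product of these two quantities is at most $Cfh$. Writing $\Xi=(\bar\alpha-f)(\bar\beta-f)+(m-\bar\alpha\bar\beta)$ and using (2), we obtain $|\Xi|\le Cf(f^2+h)$. This proves (3).

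**Final bound.** Since $H^2\le\mathrm{KL}$, we have $\mathbb Eh\le I(U_t;W_t)+I(V_t;W_t)$. The bit $U_t$ is independent of $(U_{<t},V)$, so
$$\sum_tI(U_t;W_t)\le\sum_tI(U_t;O\mid U_{<t},V)=I(U;O\mid V)\le I(U,V;O).$$
The same bound holds for $V$, with time reversed. Taking expectations in (3) and summing over $t$ proves the lemma. ∎

### Proof of Theorem 5.1

**Learnability.** The bound on $d$ is immediate. The top rung $r_k$ is weakly dominant, and we measure regret against it.

- An action of rank $0$ has regret at most $(\epsilon+Y)/8$.
- An action of rank $l\in[1,k-1]$ has regret $0$ if $l'<l$, and at most $1/4$ otherwise.

In all cases, the regret of rank $l<k$ is at most the mean of $z(r_{l+1})$ in that round.

Let $\theta=\sqrt{2n\log(2kNn)}$. The learner *confirms* an action when the running sum of its hints reaches $\theta$. It plays the confirmed action with the largest first index, or $0$ if there is none.

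By the maximal Azuma–Hoeffding inequality, all centered running sums stay in $(-\theta,\theta)$ with probability at least $1-1/n$. On this event only rungs are confirmed. The means of $z(r_{l+1})$, which are nonnegative, sum to at most $2\theta+1$ until its confirmation. The expected regret against any opponent is thus at most $k(2\theta+1)+1$, which gives $D=O(\log^3T)$. The game is symmetric, so the same holds for the max-player.

**Notations.** Draw the secrets uniformly, and include all internal randomness of the players in the common seed. Let $t_l=2^{l-1}\sqrt T$, so that $t_k=T$. Define the events

- $\mathcal G$: $EG(\mu^t,\nu^t)\le k^{-2}t^{-1/3}$ for all $t\in[\sqrt T,T]$;
- $\mathcal E_l$: no action of rank at least $l$ is played in the first $t_l$ rounds.

Since $k\le\log T$ for large $T$, it suffices to show that $\mathbb P(\mathcal G)\to0$, uniformly over the players. We use
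$$\mathbb P(\mathcal G)\le\mathbb P(\mathcal E_1^c)+\sum_{l<k}\mathbb P(\mathcal G\cap\mathcal E_l\cap\mathcal E_{l+1}^c)+\mathbb P(\mathcal G\cap\mathcal E_k).\tag{4}$$
Taking $r_k$ as the deviation of both players gives
$$8\,EG(\mu,\nu)\ge\epsilon\,\mu(\text{rank }0)+\sum_{j<k}\mu(r_j),\tag{5}$$
and the same inequality holds for $\nu$.

**First and last terms.** Until a rung is played, the signals are pure noise apart from a bias $\epsilon/8$ on $z(r_1)$. Over $t_1$ rounds this bias contributes a divergence of at most $t_1\epsilon^2=T^{-1/6}$. Under pure noise, a rung is played with probability at most $2t_1/N$. Pinsker's inequality gives $\mathbb P(\mathcal E_1^c)\to0$.

On $\mathcal G$, inequality (5) gives $\mu^T(r_k)\ge1-8/k^2$. Hence $\mathbb P(\mathcal G\cap\mathcal E_k)\le8/k^2$.

**Truncation.** Fix $l<k$ and consider the $n=t_l$ rounds that follow round $t_l$. Condition on the seed, on $i_1,\dots,i_l$, and on a history in $\mathcal E_l$. Each later secret is then uniform over at least $N-2T$ unplayed indices. Set $\phi=8k^{-2}n^{-1/3}$ and $f=3l\phi$, so that $nf^3\le Ck^{-3}$.

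Define a *truncated process* by two changes.

- A player whose policy gives one of $r_1,\dots,r_l$ probability above $\phi$ plays $0$ instead.
- Rungs above $l$ are treated as having rank $0$ when played. The hint on $r_{l+1}$ is kept.

By (5), on $\mathcal G$ the real and truncated processes agree up to the first play of a rung above $l$. It therefore suffices to bound the probability of such a play in the truncated process.

**Decomposing the signals.** Let $z^-$ be $z$ without the coordinate $r_1$. Given the actions, the signals can be generated as follows. Draw $z^-$, and draw independent signs:

- $c_1,c_1'$ with mean $X/2$, and $c_2,c_2'$ with mean $Y/2$;
- $\xi$ with mean $XY/2$ times the sign of the max-player's rank minus the min-player's rank.

Then draw the loss with mean $\frac12+\frac\epsilon4(c_2-c_1)+\frac\xi4$, and $z(r_1)$ with mean $\frac\epsilon8+\frac14(c_1'+c_2')$.

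Equivalently, the min-player first draws $(c_1,c_1')$ from its marginal law, and then draws its action from the conditional law $\mu'$. A pair of signs with mean $1/2$ has density in $[1/4,9/4]$ relative to the uniform law. Also $X=1$ has probability at most $l\phi\le1/4$. It follows that the marginal law of $(c_1,c_1')$ has divergence at most $2(l\phi)^2\le f^2$ from uniform, and that $\mu'(r_j)\le3\phi$ for $j\le l$. The same applies to the max-player.

**Simulation from a fixed source.** For each round, draw independent Bernoulli$(f)$ bits $U_t,V_t$, and $Z_t=(j,j',\xi,z^-)$, where the labels $j,j'$ are independent and uniform on $[l]$. If $U_tV_t=0$, the signs $(\xi,z^-)$ are uniform. If $U_tV_t=1$, they are biased as they would be for the ranks $(j,j')$. This is a law $P$ as in Lemma 5.2, with $\rho\in[1/4,9/4]$.

In the simulation, the min-player draws and publishes $(c_1,c_1')$. If $U_t=1$, it plays $r_j$ with probability $\mu'(r_j)/(3\phi)$. In all remaining cases it draws from $\mu'$ conditioned outside $\{r_1,\dots,r_l\}$. Its action has law exactly $\mu'$. The max-player does the same with $V_t$ and $j'$. The loss and $z(r_1)$ are then generated publicly as above.

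**Simulation error.** Compare one simulated round with one truncated round, given the past actions and signals. The published signs and the actions have the same law in both. If $XY=1$, the signs $(\xi,z^-)$ also have the same law.

If $XY=0$, these signs should be uniform. In the simulation they are biased with probability $p$, the conditional probability that $U_tV_t=1$. This causes a divergence of at most $2p^2$. We have $p\le f$ when $X+Y=1$, an event of probability at most $2f$, and $p\le f^2$ when $X=Y=0$. By the chain rule, the divergence between the two histories of actions and signals is at most $6nf^3$.

**Information exchanged.** Let $\Pi$ collect the published signs, the losses and the hints $z(r_1)$. Given $(U,V,Z)$, the joint law of $\Pi$ and the actions factorizes. One factor involves $(\Pi,Z,U)$ and the min-player's actions. The other involves $(\Pi,Z,V)$ and the max-player's actions. Neither involves a secret above $l$. In particular, $\Pi$ has a kernel of product form, and the min-player's actions are a randomized function of $(U,Z,\Pi)$.

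We have $I(U,V;Z)\le nf^2\log4$. Each published pair of signs has divergence at most $f^2$ from uniform, and the rest of $\Pi$ is generated publicly. Hence $I(U,V;\Pi\mid Z)\le2nf^2$.

By Lemma 5.2, the laws of the min-player's actions under $P$ and $Q$ have divergence at most $Cnf^3$. The same holds for the max-player. Under $Q$ nothing depends on the later secrets, so each player hits a rung above $l$ with probability at most $n/(N-2T)$.

**Final bound.** Pinsker's inequality now bounds each middle term of (4) by
$$C\sqrt{nf^3}+\frac{2T}{N-2T}\le Ck^{-3/2}.$$
There are fewer than $k$ such terms, so $\mathbb P(\mathcal G)\to0$. ∎

## B Proofs for observed actions

We use two standard facts.

**Likelihood.** Given $m$ i.i.d. samples from a member $P_{h^\star}$ of a finite family indexed by $\Theta$, the maximum-likelihood estimate satisfies, with probability at least $1-\delta'$,
$$H(P_{\hat h},P_{h^\star})^2\le2\log(|\Theta|/\delta')/m.\tag{6}$$
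Indeed, Markov's inequality for the square root of the likelihood ratio shows that $h$ is at least as likely as $h^\star$ with probability at most $(1-H(P_h,P_{h^\star})^2/2)^m$. A union bound concludes.

**Subadditivity** (Foster et al., 2024). If two laws on sequences have conditional laws $P_t$ and $Q_t$ given the past, then
$$H(P,Q)^2\le7\,\mathbb E_P\sum_tH(P_t,Q_t)^2.\tag{7}$$

### Proof of Lemma 6.1

Choose $n\le CD\log^2(3D/s)/s^2$ such that $\sqrt{Dn}\log(3n)\le ns/100$. In particular, $\sqrt n\le ns/100$. Run the player's regret algorithm for horizon $n$. Let $\tau$ be the first time at which $\sum_{t\le\tau}\mathrm{Reg}_{\bar E}(a^t)\ge ns/2$, or $n$ if there is none. After $\tau$, play a best action of $\bar E$.

Let $q_s$ be the expected frequency of actions under $\bar E$. Then $\mathrm{Reg}_{\bar E}(q_s)\le s/2+1/n\le s$.

Let $E$ be as in the statement, and set $W=\sum_{t\le\tau}(\ell^t-\mathrm{opt}(E))$. In either environment, $W$ is the sum of a predictable part and a centered term of variance at most $n/4$.

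- Under $\bar E$, the predictable part is at least $\sum_{t\le\tau}\mathrm{Reg}_{\bar E}(a^t)+\tau s\ge ns/2$. By Chebyshev's inequality, $W>ns/4$ with probability at least $0.99$.
- Under $E$, the predictable part is nonnegative with mean at most $ns/100$. Thus $\mathbb E|W|\le3ns/200$, and $W>ns/4$ with probability at most $0.06$.

The two laws are at total variation at least $0.9$. By (7), $0.81\le7nH_{q_s}(E,\bar E)^2$, which is the claim. ∎

### Proof of Lemma 6.2

Let $r(h)$ be the smallest radius of a closed ball around $P_h$ containing more than half of the family. Let $\bar P$ be a member minimizing this radius. Any two such balls intersect, so $H(P_h,\bar P)\le2r(h)$. At least $|S|-|\Theta|/2\ge|S|/3$ members of a large set $S$ lie at distance at least $r(h)$ from $P_h$. Hence $r(h)^2$ is at most three times the average in the statement. ∎

### Proof of Lemma 6.3

Write $u=(\mu_u,\nu_u)$. The gap of $(\mu,\nu)$ minus the two regrets equals
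$$L_M(\mu,\nu')-L_M(\mu',\nu)=\tfrac12\left(L_M(\mu_u,\nu')-L_M(\mu',\nu_u)\right)\le\tfrac12EG_M(u).\qquad∎$$

### Proof of Lemma 6.4

**One player.** Fix $j$ and $\nu$. Write $\bar E=E_{\bar M,\nu}$ and $\Delta_M=\mathrm{opt}(\bar E)-\mathrm{opt}(E_{M,\nu})$. Consider the policies $\mu'$ such that
$$\mathrm{Reg}_{\bar E}(\mu')\le\gamma_j,\qquad\Delta_M\le\gamma_j+\frac\Gamma{\gamma_j}H_{(\mu',\nu)}(M,\bar M)^2\quad\text{for all }M\in\mathcal M.\tag{8}$$
They form a convex set, with a closed graph as $\nu$ varies.

To see that this set is nonempty, give weight $\gamma_j/((J+1)s)$ to $q_s$ for each $s\in\{\gamma_0,\dots,\gamma_j\}$. Put the remaining weight on a best action of $\bar E$. The first condition holds. If $\Delta_M\ge\gamma_j$, choose such an $s$ with $s\le\Delta_M<2s$. Data processing and Lemma 6.1 give
$$H_{(\mu',\nu)}(M,\bar M)^2\ge H_{\mu'}(E_{M,\nu},\bar E)^2\ge\frac{\gamma_js}{(J+1)\Lambda(\gamma_J)^2}\ge\frac{\gamma_j\Delta_M}\Gamma .$$

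**Backward construction.** Let $w_{J+1}$ be an equilibrium of $\bar M$. Given $w_{j+1}$, Kakutani's theorem provides a profile $w'$ whose two policies satisfy (8), or its analogue for the max-player, against $w_j=(w_{j+1}+w')/2$. Lemma 6.3 and backward induction give
$$EG_{\bar M}(w_j)\le\tfrac12EG_{\bar M}(w_{j+1})+2\gamma_j\le3\gamma_j .$$
The difference $EG_M(w_j)-EG_{\bar M}(w_j)$ is the sum of the two players' quantities $\Delta_M$. As $w'\le2w_j$ coordinatewise, each is at most $\gamma_j+(2\Gamma/\gamma_j)H_{w_j}(M,\bar M)^2$. This proves the first inequality. The second follows from $w_{j+1}\le2w_j$. ∎

### Proof of Theorem 6.5

**One stage.** In block $j$, the squared Hellinger distance between the laws of one round under $M$ and $M'$ is at least $(\gamma_J/\gamma_j)^2H_{w_j}(M,M')^2$. By (6), $M^\star\in S$ with probability at least $1-\delta'$. Assume that this holds in every block.

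If $S$ is large, Lemma 6.2 and the triangle inequality give $H_{w_j}(M^\star,\bar M)^2\le48\gamma_j^2/(4000\Gamma)$. By Lemma 6.4, $EG(w_j)\le6\gamma_j$ and, if $j<J$, $EG(w_{j+1})\le6\gamma_{j+1}$.

Since $EG(w_0)\le1$, every block starts with $EG(w_j)\le6\gamma_j$. By convexity, the played profile has gap at most $\epsilon+6\gamma_J\le2\epsilon$. The output has gap at most $6\gamma_J=3\epsilon/8$.

Each restart removes a quarter of $\Theta$, so there are at most $(4d+1)(J+1)$ blocks.

**All stages.** Start from any agreed anchor. In stage $i\ge0$, take $\delta'=\delta2^{-i-1}/((4d+1)(J+1))$. The total failure probability is at most $\delta$. If round $t$ belongs to the stage with accuracy $\epsilon$, summing the lengths of the stages gives
$$t\le CDd\,(d+\log(1/\delta))\,\epsilon^{-2}\log^5(3D/\epsilon).$$
The length of the previous stage also ensures that $t\ge1/\epsilon$. Solving for $\epsilon$ proves the theorem. ∎

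## C Proofs for the uncoupled algorithm

### Proof of Lemma 7.1

**One family.** Let $\bar E(a)$ be the median of $(E_h(a))_{h\in\Theta}$, and let $p$ be a best action of $\bar E$. Let $\mathcal S=\{\eta,2\eta,4\eta,\dots\}\cap(0,1]$, and take $q=\frac12p+\frac1{2|\mathcal S|}\sum_{s\in\mathcal S}q_s$. We have
$$\mathrm{Reg}_{E_h}(p)=\big(L_{E_h}(p)-L_{\bar E}(p)\big)+\big(\mathrm{opt}(\bar E)-\mathrm{opt}(E_h)\big).$$
The first term is at most $\sqrt2H_q(E_h,\bar E)$. If the second is at least $\eta$, it lies in $[s,2s)$ for some $s\in\mathcal S$. Lemma 6.1 then bounds it by $2\Lambda(\eta)\sqrt{2|\mathcal S|}\,H_q(E_h,\bar E)$. Finally, Lemma 6.2 gives $H_q(E_h,\bar E)\le\sqrt{12}\,\mathrm{rad}_q(h)$. This proves (1).

**Two players.** The function $q\mapsto\mathrm{rad}_q(h)$ is the square root of a minimum of linear functions, so it is concave. The responses for $(E_{M,\bar\nu'})_{M\in\Theta}$ therefore form a nonempty convex set. Both sides of (1) are continuous in $(p,q,\nu')$, so this correspondence has a closed graph. The same holds for the max-player, and Kakutani's theorem concludes. ∎

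### Proof of Lemma 7.2

**Extrapolation.** Let $\beta=\eta/\sigma_j\le1$. For $h=(M,x)$, let $E_h^0$ and $E_h^1$ be the listener's environments against $x^\circ$ and against $x^\circ+\beta(\bar x-x^\circ)$. By linearity,
$$E_h=\frac{E_h^1-(1-\beta)E_h^0}\beta,\qquad E_h^0\le2E_h,\qquad E_h^1\le2E_h .$$
For any two laws, $H(P,Q)^2\le\sum(P-Q)^2/(P+Q)\le2H(P,Q)^2$. Applying this at each action gives
$$H_q(E_h,E_{h'})^2\le\frac8{\beta^2}\left(H_q(E_h^0,E_{h'}^0)^2+H_q(E_h^1,E_{h'}^1)^2\right).$$

The listener's data consist of $m$ i.i.d. pairs of rounds. Let $Q_h$ be the law of one pair. The listener gives weight $\eta$ to $q$ and knows its own actions, so each term in the parentheses is at most $H(Q_h,Q_{h'})^2/\eta$. By (6), with probability at least $1-\delta'$,
$$H_q(E_{\hat h},E_{h^\star})^2\le\frac{32\,\sigma_j^2\,(d+\log(1/\delta'))}{m\eta^3}\le\frac{\sigma_j^2}{4K^2}.$$

**Consequences.** Claim (a) holds because mean losses under $q$ differ by at most $H_q$. For (b), all survivors lie within $\sigma_j/K$ of $h^\star$. Hence $\mathrm{rad}_q(h^\star)\le\sigma_j/K$, and (1) gives regret at most $\eta+\sigma_j\le2\sigma_j$.

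For (c), start from the set of all hypotheses. Choose a response $(p,q)$ with $p$ pure, and listen with $q$. If the survivors form a large set, keep $p$, which is good by (b). Otherwise repeat on the survivors. The set always contains $h^\star$, so it shrinks at most $d/\log(4/3)\le4d$ times. Any remaining tests are played and ignored. ∎

### Proof of Lemma 7.3

The schedule does not depend on private information. Its number $n_k$ of tests satisfies $n_0=O(d)$ and $n_k=2n_{k-1}+O(d)$, so $n_k=O(2^kd)$. We prove the three claims by induction on $k$. They may be applied to every reverse call.

**No false alarm.** If $x=x^\circ$, every contrast is zero, so no estimate exceeds $2\sigma_j$ in absolute value. This is (ii).

**Delivery.** The sender withdraws only after the receiver has heard. Indeed, if the sender hears the reverse call, this follows from (ii) for that call. If its estimate exceeds $6\sigma_j$, then $c_x(y^\circ)>4\sigma_j$, and the receiver heard in step 2. If the sender never withdraws, a contrast above $4\sigma_k$ in absolute value is detected at level $k$. This is (iii).

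**Safety.** Tests at level $0$ are safe, as are tests that show an anchor policy. Suppose that the sender has not withdrawn after level $j<k$. Then $c_x(y^\circ)\le8\sigma_j$. Let $v$ be the value of the game for the sender, so that $G(x^\circ,\cdot)\le v+\epsilon$.

- If the receiver has not heard, then $c_x(b)\le4\sigma_j$. Hence $G(\bar x,b)\le v+\epsilon+4\sigma_j$.
- If it has heard, then it called back with $b$ and was not heard. By (iii), $|G(\bar x,\bar b)-G(\bar x,y^\circ)|\le4\sigma_j$. Hence $G(\bar x,b)\le G(\bar x,y^\circ)+8\sigma_j\le v+\epsilon+16\sigma_j$.

The action $b$ is within $2\sigma_j$ of a best response to $\bar x$. In both cases $e(\bar x)\le\epsilon+18\sigma_j$, so showing $x$ at level $j+1$ is safe. This is (i). ∎

### Proof of Theorem 7.4

Assume that all tests succeed. After a failed test, the behaviour of the players is irrelevant and may be defined arbitrarily. We show by induction that the players hold the same set $\Theta\ni M^\star$ and that every test is safe. Tests inside calls are safe by Lemma 7.3.

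**An objection.** If the min-player objects at level $j$, then
$$L(\mu',\bar\nu')-L(a,\bar\nu')>18\sigma_j .$$
By Lemma 7.2(b), $S$ is not large. Moreover, $c_{\mu'}(\bar\nu')-c_a(\bar\nu')>9\sigma_j\ge9\sigma_J$. One of these two contrasts therefore exceeds $4\sigma_J$ in absolute value.

By Lemma 7.3, every bit is decoded correctly. The max-player recovers $\hat M$ and computes the same set $S$, which contains $M^\star$. An objection by the max-player is handled symmetrically.

**No objection.** A bit 0 is always decoded correctly. If the min-player does not object, then $L(\mu',\bar\nu')-L(a,\bar\nu')\le22\sigma_j$. By Lemma 7.2(c), $\mu'$ has regret at most $24\sigma_j$ against $\bar\nu'$. If neither player objects, Lemma 6.3 gives
$$EG(\bar\mu',\bar\nu')\le\epsilon/2+48\sigma_j .$$
For $j<J$, this makes the tests at level $j+1$ safe. For $j=J$, it shows that the output has gap at most $0.74\,\epsilon$. This completes the induction.

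**Length of a stage.** There are at most $4d+1$ passes through step 1. Each pass uses $O(J+d)$ runs of $\mathrm{Call}_J$ and $O(Jd)$ other tests. A stage thus contains at most $n_\epsilon=CJ2^Jd^3$ tests. In stage $i\ge0$, take $\delta'=\delta2^{-i-1}/n_\epsilon$. All tests then succeed with probability at least $1-\delta$.

**Final bound.** Let $u=\log(3/\epsilon)$ and $F=D\log^2(3D)\,d^3(d+\log(1/\delta))$. The factors $2^J$ and $R$, and any fixed power of $u$, are at most $e^{C\sqrt u}$. If round $t$ belongs to the stage with accuracy $\epsilon$, summing the lengths of the stages gives
$$t\le F\epsilon^{-3}e^{C\sqrt u}.$$
Since every test is safe,
$$EG(\mu^t,\nu^t)\le3R\epsilon\le(F/t)^{1/3}e^{C\sqrt u}.$$
The length of the previous stage ensures that $t\ge1/\epsilon$, so $u\le\log(3t)$. This proves the theorem. ∎
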